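# Penalized nonnegative decomposition of incoherent tensors has no spurious valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss–Newton (GN) methods for the nonnegative canonical polyadic decomposition (CPD) converge quadratically near a regular exact solution, but may end in a local optimum instead. We determine the local optima for nonnegative tensors of order at least three with sufficiently incoherent factors and comparable weights, allowing small noise. After adding a linear penalty on the scale of the weights, every local minimizer consists of approximations of true components, exact duplicates of these, and zero terms. If the number of fitted terms is at least the number of components, every connected component of every sublevel set contains a global minimizer. The incoherence threshold does not depend on the dimensions or on the number of terms. For noiseless data we obtain an algorithm that, from every starting point, locates all components with polynomial work and then converges $Q$-quadratically to the exact decomposition. The proofs rest on a localization inequality that holds for arbitrary data. Without the penalty, spurious valleys occur arbitrarily close to orthogonal tensors.

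## I. Introduction

An *atom* is a tensor $u=u^{(1)}\otimes\cdots\otimes u^{(N)}$ whose vectors $u^{(n)}\in\mathbb R^{I_n}$ are nonnegative and have unit norm. A nonnegative CPD of a tensor $T$ with $R$ terms can be computed by solving

$$
\operatorname*{minimize}_{x=(\lambda_s,u_s)_{s=1}^R}\quad f_\tau(x):=\tfrac12\Bigl\|\sum_{s=1}^R\lambda_su_s-T\Bigr\|^2+\tau\sum_{s=1}^R\lambda_s \tag{1}
$$

over weights $\lambda_s\ge0$ and atoms $u_s$. The case $\tau=0$ is the formulation of Vervliet, Themelis, Patrinos and De Lathauwer [1]. Taking $\tau>0$ merely shifts the threshold in their proximal step for the weights.

The proximal GN method of [1] converges quadratically for exact, regular decompositions, on the condition that it approaches the global optimum. The experiments in [1] show that this condition can fail, with runs ending in local optima where some terms are zero. Such a failure is benign, since a zero term can be placed elsewhere at no cost. A *spurious valley*, i.e., a connected component of a sublevel set that contains no global minimizer [3], is a real obstruction: no continuous descent can leave it. The question is therefore when unused terms are the only reason for failure.

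In this paper we answer this question for incoherent tensors of order $N\ge3$. Let $T=\sum_{i=1}^r\mu_ia_i+\Delta$, where the $a_i$ are atoms, $2\tau\le\mu_i\le\kappa\tau$, and $\Delta$ is small noise. The precise hypothesis is Assumption A in Section III. Its incoherence part holds, for instance, if inner products of distinct factor vectors are at most $\gamma$, if $r\le K\gamma^{-(N-1)/2}$, and if $\gamma$ is below a constant depending only on $N$, $K$ and $\kappa$. Supports may overlap, and for $N\ge6$ the number of components may grow faster than the dimensions.

- Under Assumption A, every nonzero term of a local minimizer of (1) is close in direction to a true component, and terms near the same component have exactly the same atom. For every $R\ge r$ there is no spurious valley, and the global minimizer has exactly $r$ distinct atoms (Theorem 6).
- If in addition $\Delta=0$, descent with reuse of surplus terms, followed by a safeguarded GN method for $f_0$, converges $Q$-quadratically to the true decomposition from every starting point (Theorem 9).
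- For $\tau=0$, spurious valleys exist at arbitrarily small coherence, already for $N=3$ and $R=r=4$ (Proposition 11).

The main tool is Theorem 1, which needs no assumption on the data. It states that the terms of a local minimizer cannot be much more spread out than the data, in any Euclidean embedding of the indices.

### A. Related work

Local maximizers of the rank-one objective are understood for orthogonal tensors [4], [5] and, above a certain level, for random overcomplete tensors [6]. For incoherent tensors, [7] analyzes alternating updates from a suitable initialization. Our norm condition on the factors and our refinement step are modeled on that work. These results do not describe the local minimizers of the joint least squares problem, in which each term sees the data minus all other fitted terms.

Global results for the joint problem typically rely on surplus terms. Haeffele and Vidal [8] construct descent paths for penalized factorizations when $R$ exceeds the number of entries. We use their mechanism of freeing a redundant term and certifying optimality by convex duality. Convergence of gradient methods has been shown with exponentially many terms in the dimension [9], and with a high power of $r$ for symmetric tensors [10]. Dual certificates for incoherent tensors are constructed in [11]; they identify the global optimum but do not exclude local ones.

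For nonnegative matrix factorization, Zhang [2] shows that spurious local minimizers occur at rank two for any search rank, and that the benign rank-one landscape is unstable under perturbation of the measurements. To our knowledge, the absence of spurious valleys at $R=r$ has not been established before for a nonnegative CPD problem on an open set of tensors of arbitrary rank.

### B. Notation

Inequalities and $[\,\cdot\,]_+$ act entrywise, and $\|\cdot\|$ is the Euclidean norm. The spectral norm $\|Z\|_{\rm op}$ is the largest inner product of $Z$ with an outer product of unit vectors. The vector $g_n(Z,u)$ is the contraction of $Z$ with all $u^{(m)}$, $m\ne n$. The scalar $Z(w^{(n)},w^{(m)};u)$ is the contraction with $w^{(n)},w^{(m)}$ in modes $n,m$ and with the vectors of $u$ elsewhere. For a feasible point $x$ we write

$$
X=\sum_s\lambda_su_s,\qquad E=T-X,\qquad Z_s=E+\lambda_su_s .
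$$

Throughout, $N\ge3$ and $q=N-1$.

## II. A localization inequality

We only need optimality conditions for one term at a time. An atom $u$ is *stable for $Z$ with value* $\sigma=\langle Z,u\rangle$ if

$$
g_n(Z,u)\le\sigma u^{(n)}\quad\text{for all }n, \tag{2}
$$

$$
\sum_{n\ne m}Z(w^{(n)},w^{(m)};u)\le\sigma\sum_n\|w^{(n)}\|^2 \tag{3}
$$

for all $w^{(n)}\perp u^{(n)}$ supported in the support of $u^{(n)}$. The sum on the left of (3) runs over ordered pairs. These are first- and second-order necessary conditions for a local maximizer of $\langle Z,\cdot\rangle$ over the atoms. Since $\langle g_n(Z,u),u^{(n)}\rangle=\sigma$, equality holds in (2) on the support of $u^{(n)}$. For $\sigma\ge0$ it follows that $[g_n(Z,u)]_+=\sigma u^{(n)}$.

A point $x$ is *$\delta$-stable* if, whenever $\lambda_s>0$, the atom $u_s$ is stable for $Z_s+\Delta_s$ with value $\lambda_s+\tau$, for some $\|\Delta_s\|_{\rm op}\le\delta$. It is *stable* if this holds with $\delta=0$. As a function of term $s$, the cost is $\frac12\lambda_s^2-\lambda_s(\langle Z_s,u_s\rangle-\tau)$ plus a constant. Hence every local minimizer of (1) is stable.

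Given arbitrary maps $\xi_n$ from the indices of mode $n$ to a common Euclidean space, define

$$
D_j=\sum_{n<m}\|\xi_n(j_n)-\xi_m(j_m)\|^2,\qquad \langle Y,Z\rangle_D=\sum_jD_jY_jZ_j,
$$

where $j=(j_1,\dots,j_N)$. Let $\|\cdot\|_D$ be the associated seminorm.

**Theorem 1 (Localization).** *Let $T$ be any real tensor.*

*(i) If $Y\ge0$ and $u$ is stable for $T-Y$ with value $\sigma\ge0$, then*

$$
\frac{N-2}{N-1}\,\sigma\|u\|_D^2+\langle Y,u\rangle_D\le\langle T,u\rangle_D. \tag{4}
$$

*(ii) For all $R$ and $\tau\ge0$, every stable point of (1) satisfies*

$$
\sum_s\lambda_s^2\|u_s\|_D^2\le\|X\|_D^2\le\Bigl(\frac{N-1}{N-2}\Bigr)^2\|T\|_D^2 .
$$

*Proof.* Inequality (4) is additive over the coordinates of the $\xi_n$, so we may take them scalar. The squared entries of $u$ form a product probability distribution. Let $\bar\xi_n$ and $V_n$ be the mean and variance of $\xi_n$ under it. By independence,

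$$
\|u\|_D^2=(N-1)\sum_nV_n+\sum_{n<m}(\bar\xi_n-\bar\xi_m)^2 .
$$

The vectors with entries $w^{(n)}_k=u^{(n)}_k(\xi_n(k)-\bar\xi_n)$ are admissible in (3), and $\|w^{(n)}\|^2=V_n$.

Let $Z=T-Y$. By (2), all one-mode marginals of the signed measure $\nu_j=Z_ju_j-\sigma u_j^2$ vanish. Functions of a single index therefore integrate to zero, and

$$
\sum_jD_j\nu_j=-\sum_{n\ne m}\sum_j(\xi_n(j_n)-\bar\xi_n)(\xi_m(j_m)-\bar\xi_m)\nu_j=-\sum_{n\ne m}Z(w^{(n)},w^{(m)};u).
$$

By (3), this is at least $-\sigma\sum_nV_n\ge-\sigma\|u\|_D^2/(N-1)$. The left side equals $\langle Z,u\rangle_D-\sigma\|u\|_D^2$, which proves (i).

For (ii), apply (4) to each nonzero term, with $Y=X-\lambda_su_s$ and $\sigma\ge\lambda_s$. Multiply by $\lambda_s$ and sum. Since all $\langle u_s,u_t\rangle_D$ are nonnegative, we obtain the first inequality and $\frac{N-2}{N-1}\|X\|_D^2\le\langle T,X\rangle_D$. The Cauchy–Schwarz inequality completes the proof. ∎

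For $Y=0$ and orthogonal $T$, (4) recovers the known instability of mixtures of components [4]. The new point is that subtracting an arbitrary nonnegative tensor, such as the other fitted terms, only strengthens the inequality. As an illustration, take $\xi_n(k)=k$: if $T$ is banded, the fit is banded in the mean-square sense, with comparable width. Another consequence is the following.

**Corollary 2.** *Let $T=\sum_{i=1}^r\mu_ia_i$, where $\mu_i>0$ and the atoms $a_i$ have orthogonal vectors in every mode. For $\tau=0$ and any $R$, every stable point satisfies $X=\sum_{i\in J}\mu_ia_i$ for some set $J$.*

*Proof.* Let $\xi_n=e_i$ on the support of $a_i^{(n)}$, and $\xi_n=0$ on unused indices. Then $\|T\|_D=0$, so all indices of a nonzero term have the same label. This label is not zero, because $\langle T,u_s\rangle\ge\lambda_s>0$.

Let $X_i$ be the sum of the terms with label $e_i$, and let $Q_n$ be the projection orthogonal to $a_i^{(n)}$, acting in mode $n$. Condition (2) gives $\langle E,u_s\rangle=0$ and $\langle E,Q_nu_s\rangle\ge0$ for these terms. Summing with weights $\lambda_s$ gives $\langle E,X_i\rangle=0$ and $-\|Q_nX_i\|^2\ge0$. Thus $X_i$ is a multiple of $a_i$, with coefficient $0$ or $\mu_i$. ∎

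## III. The penalized landscape

**Assumption A.** We have $\tau>0$ and $T=\sum_{i=1}^r\mu_ia_i+\Delta$, with atoms $a_i$, weights $2\tau\le\mu_i\le\kappa\tau$, and $\|\Delta\|_{\rm op}\le\eta\tau r^{-1/q}$. For every mode $n$, unit vector $v$ and index $i$,

$$
\sum_k|\langle a_k^{(n)},v\rangle|^q\le K,\qquad \sum_{k\ne i}\langle a_k^{(n)},a_i^{(n)}\rangle^q\le\eta^q. \tag{5}
$$

Finally, $\eta\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant depending only on $N,K,\kappa$.

Condition (5) can be verified from the Gram matrices. Let $G=A^\top A$ for a factor matrix $A$. Suppose that $G_{ik}\le\gamma$ for $i\ne k$ and that $\sum_kG_{ik}^{q/2}\le K$ for all $i$. Riesz–Thorin interpolation between the $\ell_1\to\ell_{q/2}$ bound on $G$ and its dual gives

$$
\|A^\top\|_{2\to q}^2=\|G\|_{q/(q-1)\to q}\le K^{2/q}.
$$

So (5) holds with $\eta=K^{1/q}\sqrt\gamma$.

For example, take the normalized indicator vectors of graphs of polynomials of degree less than $\lceil q/2\rceil$ over a large field $\mathbb F_p$ [12]. They have length $I=p^2$ and $\gamma=O(1/p)$, and allow $r=\lfloor I^{(N-1)/4}\rfloor$ components.

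We scale so that $\tau=1$ and set $\delta=\eta r^{-1/q}$. Constants in $O(\cdot)$ depend only on $N,K,\kappa$. The symbol $o(1)$ denotes a quantity bounded by $C\eta^c$, where $C,c>0$ also depend only on $N,K,\kappa$. For a vector $v$ in mode $n$, put

$$
\alpha_i(v)=\Bigl(\sum_{k\ne i}|\langle a_k^{(n)},v\rangle|^q\Bigr)^{1/q}.
$$

This seminorm is monotone on nonnegative vectors. It satisfies $\alpha_i(v)\le K^{1/q}\|v\|$ and $\alpha_i(a_i^{(n)})\le\eta$.

We will repeatedly estimate sums of products of $N$ inner products by bounding one factor uniformly and applying Hölder's inequality, with exponent $q$, to the other $q$ factors.

**Lemma 3 (Stable atoms select one component).** *Let $Y\ge0$ and $\|\Delta'\|_{\rm op}\le\delta$. If $u$ is stable for $T+\Delta'-Y$ with value at least one, there is an index $i$ such that, for all $n$,*

$$
u^{(n)}\le\kappa a_i^{(n)}+z^{(n)},\qquad\|z^{(n)}\|=o(1),\qquad\alpha_i(u^{(n)})=o(1), \tag{6}
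$$

*where*

$$
z^{(n)}=\sum_{k\ne i}\mu_kg_n(a_k,u)+[g_n(\Delta+\Delta',u)]_+ . \tag{7}
$$

We then say that $u$ is *attached* to $i$.

*Proof.* Set $\theta=\eta^{1/(6q)}$. Let $S$ contain the indices $k$ with $\langle a_k^{(n)},u^{(n)}\rangle>\theta$ for some $n$. By (5),

$$
|S|\le NK\eta^{-1/6},\qquad \sum_{k\notin S}\mu_k\langle a_k,u\rangle\le\kappa K\theta .
$$

In particular, $S$ is nonempty, since $\langle T+\Delta',u\rangle\ge1$.

Label each index of mode $n$ by an element $k\in S$ for which the corresponding entry of $a_k^{(n)}$ is largest, and map that index to $e_k/\sqrt2$. Then $D_j\le N^2$ counts the pairs of modes with different labels. For $k\in S$, the part of $a_k^{(n)}$ outside label $k$ has squared norm at most

$$
\sum_{l\in S\setminus\{k\}}\langle a_k^{(n)},a_l^{(n)}\rangle\le|S|\eta. \tag{8}
$$

The components in $S$ thus contribute $O(|S|^{3/2}\eta^{1/2})=o(1)$ to $\langle T,u\rangle_D$. The other components contribute $O(\theta)$.

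To bound the noise, fix modes $n,m$. Let $\pi_n(k)$ be the squared norm of the part of $u^{(n)}$ with label $k$. The restriction of $u$ to entries with equal labels in these two modes is a sum of rank-one tensors, with norms summing to $\sum_k\sqrt{\pi_n(k)\pi_m(k)}\le1$. This pair of modes therefore contributes at most $2\|\Delta+\Delta'\|_{\rm op}$.

Theorem 1(i) now yields

$$
\|u\|_D^2=\sum_{n<m}\bigl(1-\langle\pi_n,\pi_m\rangle\bigr)=o(1).
$$

Choose $i$ maximizing $\pi_1$. Then $\pi_1(i)\ge\langle\pi_1,\pi_2\rangle=1-o(1)$, and consequently $\pi_n(i)=1-o(1)$ for all $n$. Together with (8) and the definition of $S$, this gives

$$
\max_{k\ne i}\langle a_k^{(n)},u^{(n)}\rangle=o(1).
$$

Pair (7) with a unit vector, bound one factor by this maximum, and apply Hölder's inequality to the rest. This shows $\|z^{(n)}\|=o(1)$.

Finally, (2) and $Y\ge0$ imply $u^{(n)}\le[g_n(T+\Delta',u)]_+\le\kappa a_i^{(n)}+z^{(n)}$. Applying $\alpha_i$ gives the last claim. ∎

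Many small errors could still add up to a large one. The next lemma rules this out, which is why the constants do not depend on $r$ or $R$. For vectors $b_s$ with weights $\omega_s\ge0$, define

$$
\|(b_s)\|_\omega=\max_{\|v\|=1}\Bigl(\sum_s\omega_s|\langle b_s,v\rangle|^q\Bigr)^{1/q}.
$$

**Lemma 4 (Accumulated error).** *Let atoms $u_s$ have indices $i(s)$ and weights $\omega_s$, with $\sum_{i(s)=i}\omega_s\le\Lambda$ for all $i$ and $\alpha_{i(s)}(u_s^{(n)})\le\beta$ for all $s,n$. Define $z_s^{(n)}$ by (7), where $\Delta'$ may depend on $s$. Put*

$$
\Phi=\max_n\|(u_s^{(n)})\|_\omega,\qquad\Psi=\max_n\|(z_s^{(n)})\|_\omega .
$$

*Then*

$$
\Psi\le\kappa K^{1/q}\beta^{q-1}\Phi+2\Lambda^{1/q}\eta. \tag{9}
$$

*If each $u_s$ is attached to $i(s)$ and $\Lambda=O(1)$, then $\Phi=O(1)$ and $\Psi=o(1)$.*

*Proof.* Fix $n$ and a unit vector $v$. Let $y_k=|\langle a_k^{(n)},v\rangle|$. Let $c_{ks}=\prod_{m\ne n}\langle a_k^{(m)},u_s^{(m)}\rangle$ for $k\ne i(s)$, and $c_{ks}=0$ otherwise. Hölder's inequality gives $\sum_kc_{ks}\le\beta^q$ and $\sum_s\omega_sc_{ks}\le\Phi^q$. By Jensen's inequality,

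$$
\sum_s\omega_s\Bigl(\sum_kc_{ks}y_k\Bigr)^q\le\beta^{q(q-1)}\sum_{s,k}\omega_sc_{ks}y_k^q\le\beta^{q(q-1)}\Phi^qK .
$$

The noise term in (7) contributes at most $2\delta(r\Lambda)^{1/q}$ to $\Psi$. This proves (9).

For attached atoms, (6) gives $\beta=o(1)$ and $\Phi\le\kappa(\Lambda K)^{1/q}+\Psi$. Since $q\ge2$, combining these with (9) proves the last assertion. ∎

Let $x$ be $\delta$-stable. Lemma 3 attaches each nonzero term $s$ to an index $i(s)$. Let $J$ be the set of these indices, and let $X_i$ and $\Lambda_i$ be the sum and the total weight of the terms attached to $i$. For every $i\le r$,

$$
E=\mu_ia_i-X_i+E_i,\qquad E_i=\Delta+\sum_{k\ne i}\mu_ka_k-\sum_{k\ne i}X_k. \tag{10}
$$

Note that each nonzero term satisfies (2) for $E+\Delta_s$ with value one.

**Lemma 5 (Clusters).** *Let $x$ be $\delta$-stable, with any number of terms.*

*(i) Let $w$ be an outer product of unit vectors with $w^{(l)}\ge0$ for some $l$. The inner product of $w$ with each of the three summands of $E_i$ has absolute value at most $O(\alpha_i(w^{(l)}))+o(1)$.*

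*(ii) Let $u$ be attached to $i$ and satisfy (2) for $E+\Delta'$ with value $\sigma\ge1$, where $\|\Delta'\|_{\rm op}\le\delta$. Then $\|u^{(n)}-a_i^{(n)}\|=o(1)$ for all $n$. This applies to every nonzero term.*

*(iii) For $i\in J$, we have $\Lambda_i=\mu_i-1+o(1)$.*

*Proof.* Since $0\le X_i\le X$, (6) and (7) give

$$
\Lambda_i=\sum_{i(s)=i}\lambda_s\langle E+\Delta_s,u_s\rangle\le\kappa\|X_i\|-\|X_i\|^2+o(1)\Lambda_i .
$$

Hence $\Lambda_i\le\kappa^2/2$, and Lemma 4 applies with $\omega_s=\lambda_s$. By (6),

$$
\Bigl(\sum_{i(s)\ne i}\lambda_s\langle u_s^{(l)},w^{(l)}\rangle^q\Bigr)^{1/q}\le O(\alpha_i(w^{(l)}))+\Psi .
$$

For either sum in $E_i$, bound the factor of one mode other than $l$ by one, and apply Hölder's inequality to the others. Using (5), $\Phi=O(1)$ and $\Psi=o(1)$ proves (i).

For (ii), let $Q_n$ again be the projection orthogonal to $a_i^{(n)}$. Pairing (2) with $a_i^{(n)}\ge0$ gives

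$$
\langle E+\Delta',Q_nu\rangle\ge\sigma\bigl(1-\langle a_i^{(n)},u^{(n)}\rangle^2\bigr)\ge\|Q_nu\|^2 .
$$

Insert (10), and use $Q_na_i=0$ and part (i) with some $l\ne n$. This yields

$$
\|Q_nu\|^2+\langle Q_nX_i,Q_nu\rangle\le o(1)\|Q_nu\|. \tag{11}
$$

Sum (11) over the terms attached to $i$, with weights $\lambda_s$, to obtain $\|Q_nX_i\|=o(1)$. Substituting this back into (11) gives $\|Q_nu\|=o(1)$ for every $u$ as in (ii). Since $u^{(n)}$ and $a_i^{(n)}$ are nonnegative unit vectors, (ii) follows.

In particular, $\|X_i-\Lambda_ia_i\|=o(1)$. Pairing (10) with the atom of a term attached to $i$ gives $1=\mu_i-\Lambda_i+o(1)$, which is (iii). ∎

**Theorem 6 (No spurious valleys).** *Suppose that Assumption A holds. There are $C,c>0$, depending only on $N,K,\kappa$, such that the following hold.*

*(i) For any $R$, at every stable point of (1), and hence at every local minimizer, all nonzero terms attached to the same $i$ have the same atom $\hat a_i$. Thus $X=\sum_{i\in J}\Lambda_i\hat a_i$, and*

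$$
\|\hat a_i^{(n)}-a_i^{(n)}\|\le C\eta^c,\qquad|\Lambda_i+\tau-\mu_i|\le C\eta^c\tau .
$$

*(ii) For $R\ge r$, a stable point is a global minimizer if and only if $J=\{1,\dots,r\}$. The pairs $(\Lambda_i,\hat a_i)$ are then unique and do not depend on $R$.*

*(iii) For $R\ge r$, every connected component of every sublevel set of $f_\tau$ contains a global minimizer.*

*Proof.* Let $x$ be stable, and let $u$ be the atom of a nonzero term attached to $i$. We claim that any atom $v$ that is attached to $i$ and satisfies (2) for $E$ with value $\sigma\ge1$ equals $u$.

Let $d=\max_n\|u^{(n)}-v^{(n)}\|$. Since both vectors have unit norm and $[\,\cdot\,]_+$ is nonexpansive,

$$
\|u^{(n)}-v^{(n)}\|\le\|u^{(n)}-\sigma v^{(n)}\|\le\|g_n(E,u)-g_n(E,v)\| .
$$

Expand the last difference by changing one mode $m\ne n$ at a time. By Lemma 5, $E=a_i+E_i+F_i$ with $\|F_i\|=o(1)$. Each of the three parts contributes $o(1)d$:

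- For $F_i$ this is immediate.
- For $E_i$ it follows from Lemma 5(i) and (6), using a mode $l\notin\{n,m\}$.
- For $a_i$ it follows from Lemma 5(ii) and the identity
$$
\langle a_i^{(m)},u^{(m)}-v^{(m)}\rangle=\bigl\langle a_i^{(m)}-\tfrac12(u^{(m)}+v^{(m)}),\,u^{(m)}-v^{(m)}\bigr\rangle .
$$

Hence $d\le o(1)d$, so $d=0$. The claim and Lemma 5 prove (i).

Suppose next that $R\ge r$ and some $i\notin J$. By (i), there is a zero term or there are two equal atoms. In the latter case, transfer all weight from one to the other. Then move the atom of the zero term continuously to $a_i$. Neither operation changes the cost. By Lemma 5(i), $\langle E,a_i\rangle=\mu_i+o(1)>1$, so increasing the weight of this term lowers the cost. We have constructed a nonincreasing path from $x$ to a strictly better point.

Suppose instead that $J=\{1,\dots,r\}$. Let $v$ maximize $\langle E,\cdot\rangle$ over all atoms. It is stable for $T-X$ with value at least one, so Lemma 3 attaches it to some $i$. By the claim, $v=\hat a_i$. Thus $\langle E,v'\rangle\le1$ for all atoms $v'$, with equality only at the $\hat a_i$.

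Since $\langle E,X\rangle=\sum_s\lambda_s$, every feasible $x'$, with any number of terms, satisfies

$$
f_1(x')-f_1(x)=\tfrac12\|X'-X\|^2+\sum_s\lambda_s'\bigl(1-\langle E,u_s'\rangle\bigr)\ge0 .
$$

Equality requires that $X'=X$ and that only the atoms $\hat a_i$ have positive weight. These atoms are linearly independent, because Lemma 5(i),(iii) give $\sum_{k\ne i}\langle\hat a_k,\hat a_i\rangle=o(1)$. This proves (ii).

Finally, a sublevel set is compact and semialgebraic, so it has finitely many connected components, each compact. A minimizer of $f_1$ over one of them is therefore a local minimizer of (1). If it were not global, the path constructed above would lead to a better point in the same component. This proves (iii). ∎

## IV. An algorithm that reaches the global optimum

We now take $\Delta=0$, still with $\tau=1$. To turn Theorem 6 into an algorithm, we must decide where to place a freed term, and we must remove the bias caused by the penalty.

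For an entry $j$ with $T_j>0$, the *cross* through $j$ is the atom whose vectors are the $N$ normalized fibers of $T$ through $j$.

**Lemma 7.** *If $x$ is $\delta$-stable and $i\notin J$, some cross $v$ satisfies $\langle E,v\rangle=\mu_i+o(1)$.*

*Proof.* The mode-$n$ fiber through $j$ is $\sum_k\mu_kW_{kn}(j)a_k^{(n)}$, where $W_{kn}(j)=\prod_{m\ne n}(a_k^{(m)})_{j_m}$. Draw $j$ with probability $(a_i)_j^2$. Then

$$
\mathbb E\sum_n\sum_{k\ne i}\frac{W_{kn}(j)}{W_{in}(j)}\le\sum_n\sum_{k\ne i}\prod_{m\ne n}\langle a_k^{(m)},a_i^{(m)}\rangle\le N\eta^q .
$$

For some $j$, all vectors of the cross are therefore within $o(1)$ of those of $a_i$. Apply (10) with $X_i=0$, and Lemma 5(i). ∎

To remove the bias we use two maps on points $y=(\lambda_i,u_i)_{i=1}^r$. The first, denoted by $H$, is a parallel version of hierarchical alternating least squares [13]. It computes

$$
h_i^{(n)}=\Bigl[g_n\Bigl(T-\sum_{k\ne i}\lambda_ku_k,\;u_i\Bigr)\Bigr]_+
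$$

and returns the vectors $h_i^{(n)}/\|h_i^{(n)}\|$ and the weights $\|h_i^{(1)}\|$.

The second, denoted by $\operatorname{GN}$, takes a minimum-norm GN step for $f_0$ tangent to the unit spheres, and projects the result onto the feasible set.

Let $x^\star=(\mu_i,a_i)_{i=1}^r$. Let $e(y)$ be the maximum of all $|\lambda_i-\mu_i|$ and $\|u_i^{(n)}-a_i^{(n)}\|$.

**Lemma 8 (Refinement).** *Let $x$ be $\delta$-stable with $J=\{1,\dots,r\}$. Form $y^0$ by keeping one atom of each cluster, with weight $\Lambda_i+1$, and set $y^{k+1}=H(y^k)$. Then $e(y^{k+1})\le e(y^k)/2$. Moreover, the Jacobian of $X$ at $x^\star$ is injective on directions tangent to the spheres.*

*Proof.* We will choose a small constant $\epsilon_0$, and then a much smaller constant $\epsilon_1$, both depending only on $N,K,\kappa$. We may assume $\eta\le\epsilon_1$.

Call $y$ *good* if $e(y)\le\epsilon_1$ and $u_i^{(n)}\le\kappa a_i^{(n)}+b_i^{(n)}$, where $b_i^{(n)}\ge0$ and $\|(b_i^{(n)})\|_\omega\le\epsilon_0$ with unit weights. Lemmas 4 and 5 show that $y^0$ is good if $\eta_0$ is small enough. Every good point satisfies

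$$
\Phi=O(1),\qquad\alpha_i(u_i^{(n)})=O(\epsilon_1),\qquad\Bigl(\sum_{k\ne i}\langle u_k^{(n)},u_i^{(n)}\rangle^q\Bigr)^{1/q}=O(\epsilon_0). \tag{12}
$$

Write $e=e(y)$. Before taking the positive part, $h_i^{(n)}$ equals

$$
\mu_ig_n(a_i,u_i)+\sum_{k\ne i}g_n(\mu_ka_k-\lambda_ku_k,u_i).
$$

The first term is $\mu_ia_i^{(n)}+O(e^2)$. Each difference in the sum telescopes into $N$ outer products. The $m$th has a vector of norm $O(e)$ in mode $m$, and true or fitted unit vectors elsewhere.

Pair with a unit vector in mode $n$, bound the factor of mode $m$ by $O(e)$, and apply Hölder's inequality to the others. At least one remaining mode differs from $n$, so (5) and (12) bound the sum by $O(\epsilon_0e)$. Thus

$$
h_i^{(n)}=\mu_ia_i^{(n)}+O(\epsilon_0e).
$$

For small $\epsilon_0$, this gives $e(H(y))\le e/2$ and $\|h_i^{(n)}\|\ge1$. The new vectors are therefore bounded by $g_n(T,u_i)\le\kappa a_i^{(n)}+z_i^{(n)}$. By (9) and (12), $\Psi=O(\epsilon_1)\le\epsilon_0$. So $H(y)$ is good, and the first claim follows by induction.

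For injectivity, suppose that $\sum_kB_k=0$, where $B_k$ is the first-order variation of term $k$. Choose $i$ with $b=\|B_i\|$ maximal. Each $B_k$ is an orthogonal sum of $N+1$ tensors, each obtained from $a_k$ by replacing one vector with a vector of norm at most $b$. The same Hölder estimate gives

$$
b^2=-\sum_{k\ne i}\langle B_k,B_i\rangle=O(\eta)b^2 .
$$

Hence $b=0$, and all variations vanish. ∎

**Algorithm I** (data scaled so that $\tau=1$; any feasible starting point with $R$ terms).

1. Apply the descent routine of Section V with tolerance $\eta_0R^{-1/q}$.
2. Find a cross $v$ with $\langle E,v\rangle\ge3/2$. If there is none, go to step 5.
3. If no weight is zero, find $s\ne t$ with $\langle u_s,u_t\rangle>1/2$, add $\lambda_t$ to $\lambda_s$, and set $\lambda_t=0$. If there is no such pair, go to step 5.
4. Replace a zero term by $\frac12v$, and return to step 1.
5. Group the nonzero terms by the relation $\langle u_s,u_t\rangle>1/2$. Keep one atom per group, with weight equal to one plus the weight of the group. Call this point $x^0=y^0$.
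6. For $k=0,1,\dots$, set $y^{k+1}=H(y^k)$ and $\tilde x=\operatorname{GN}(x^k)$. Set $x^{k+1}=\tilde x$ if $\|\tilde x-y^{k+1}\|\le1/(k+1)$ and $f_0(\tilde x)\le f_0(y^{k+1})$. Otherwise set $x^{k+1}=y^{k+1}$.

**Theorem 9 (Convergence of Algorithm I).** *Suppose that Assumption A holds with $\Delta=0$, and let $R\ge r$. From every feasible starting point $x^{\rm init}$, the following hold.*

*(i) Step 5 is reached after at most $16(f_1(x^{\rm init})+1)$ insertions, and returns exactly $r$ terms. For fixed $N,K,\kappa$, the number of arithmetic operations and symmetric eigenvalue problems used so far is polynomial in $\prod_nI_n$, $R$ and $f_1(x^{\rm init})$.*

*(ii) After ordering the terms, $e(y^k)\le2^{-k}$, and $x^k$ converges $Q$-quadratically to $x^\star$.*

*Proof.* Assumption A remains valid if $\eta$ is increased to $\eta_0$. With this choice, Lemma 10 below shows that step 1 returns a $\delta$-stable point and raises the cost by at most $\delta$.

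By Lemma 5, two atoms have inner product $1-o(1)$ if they belong to the same cluster, and $o(1)$ otherwise. Step 3 thus changes $X$ by $o(1)$. It also changes the cost by $o(1)$, because the penalty is unchanged and $|\langle E,u_s-u_t\rangle|\le2\delta$. Step 4 changes the cost by

$$
\tfrac18-\tfrac12\bigl(\langle E,v\rangle-1\bigr)\le-\tfrac18+o(1).
$$

Each pass therefore lowers the cost by at least $1/16$, which bounds the number of insertions.

If a component is missing, step 2 succeeds by Lemma 7, and step 3 succeeds by the pigeonhole principle. Hence step 5 is only reached with $J=\{1,\dots,r\}$. The work bound follows from Lemma 10 and $\|T\|\le\kappa R$, since there is at most one cross per entry.

Lemma 8 gives $e(y^k)\le2^{-k}$. The distance test then ensures that $\|x^k-x^\star\|$ is at most a multiple of $1/k$. Since the residual at $x^\star$ is zero and the Jacobian is injective, feasible points near $x^\star$ satisfy

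$$
\|\operatorname{GN}(x)-x^\star\|\le C'\|x-x^\star\|^2,\qquad \sqrt{f_0(x)}\asymp\|x-x^\star\|,
$$

with constants depending on $T$. Here we used that projection onto a closed set containing $x^\star$ at most doubles the distance to $x^\star$.

The distance test is therefore passed for all large $k$. From then on, $f_0(x^{k+1})\le f_0(\operatorname{GN}(x^k))$, and the two estimates give $Q$-quadratic convergence. ∎

## V. Complexity

It remains to describe the descent routine. It uses only local moves on single terms and needs no assumption on $T$. Given a point $x$ and a tolerance $\delta\in(0,1]$, put

$$
M=1+\|T\|+f_1(x),\qquad I=\sum_nI_n,\qquad t=\frac{c_N\,\delta}{M^2(\sqrt I+R)},
$$

where $c_N>0$ is a small constant. For a nonzero term with atom $u$, write $Z=Z_s$ and $g_n=g_n(Z,u)$. Consider the following trial atoms, whenever they are defined:

- the atom $u$ itself;
- for each $n$, the atom obtained by replacing $u^{(n)}$ with $[g_n]_+/\|[g_n]_+\|$;
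- the two atoms with vectors proportional to $u^{(n)}\pm tw^{(n)}$, with a common sign.

In the last case, $w$ maximizes the left side of (3) subject to $\sum_n\|w^{(n)}\|^2=1$, $w^{(n)}\perp u^{(n)}$, and $w^{(n)}$ vanishing where $u^{(n)}<t$. This is a symmetric eigenvalue problem.

Give a trial atom $v$ its optimal weight $[\langle Z,v\rangle-1]_+$, and accept it if the cost drops by at least $t^6/2$. When no trial is accepted for any term, set all weights at most $t$ and all vector entries below $t$ to zero, renormalize, and stop.

**Lemma 10.** *The routine stops after at most $2M/t^6$ accepted trials. It returns a $\delta$-stable point with cost at most $f_1(x)+\delta$.*

*Proof.* The count is immediate. Constants in this proof depend only on $N$. Before rounding, $\sum_s\lambda_s\le M$ and $\|Z_s\|\le M$.

Consider a term with $\lambda>t$ when all trials fail, and let $\sigma=\langle Z,u\rangle$. Rejection of the first trial gives $\sigma>1$ and $|\lambda+1-\sigma|\le t^3$. A trial with value $\sigma'\ge\sigma$ lowers the cost by at least $\frac12(\sigma'-\sigma)^2$. So all trial values are at most $\sigma+t^3$. For the second type of trial,

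$$
\|[g_n]_+-\sigma u^{(n)}\|^2\le\|[g_n]_+\|^2-\sigma^2\le2Mt^3<t^2. \tag{13}
$$

In particular, $g_n$ is positive wherever $u^{(n)}\ge t$.

Let $\chi$ be the maximum in the eigenvalue problem. The mean value of the last two trials is $\sigma+\frac12t^2(\chi-\sigma)+O(Mt^4)$. Hence $\chi\le\sigma+O(t)$.

Put $t_1=tM(\sqrt I+R)$. Rounding changes $Z$, $g_n$, $\sigma$ and $\chi$ by $O(t_1)$, and the cost by $O(Mt_1)$. After rounding, the admissible space in (3) is exactly the space used in the eigenvalue problem.

At the rounded point, let $b_n$ equal $\sigma u^{(n)}-g_n$ on the support of $u^{(n)}$, and $-[g_n]_+$ elsewhere. Then $b_n\perp u^{(n)}$, and $\|b_n\|=O(t_1)$ by (13). Let $B_n$ be $u$ with its $n$th vector replaced by $b_n$. For a suitable $0\le\epsilon=O(t_1)$, the atom $u$ is stable for

$$
Z+\sum_nB_n+\epsilon u
$$

with value $\sigma+\epsilon$. Indeed, the added tensors enforce (2) and do not contribute to the left side of (3).

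Multiplying this tensor by $(\lambda+1)/(\sigma+\epsilon)=1+O(t_1)$ gives the required value. The result differs from $Z$ by $O(Mt_1)=O(c_N\delta)$. Taking $c_N$ small proves both claims. ∎

This bound shows that the work is polynomial; it is not meant as a practical estimate. The crosses in Lemma 7 could also serve directly as an initialization. What Theorem 9 adds is that descent can be completed from any point at which one happens to be.

## VI. Examples

Both the order and the nonnegativity constraints matter in Theorem 1.

For $N=2$, $T$ the identity matrix, $R=1$ and $\tau=0$, every atom $v\otimes v$ with unit weight is a global minimizer, however spread out $v$ is.

If signs are allowed, the identity

$$
e_1^{\otimes3}+e_2^{\otimes3}=\tfrac29(1,1)^{\otimes3}-\tfrac19(1,-2)^{\otimes3}+\tfrac89(1,-\tfrac12)^{\otimes3}
$$

gives a global minimizer of the unpenalized cost in which every term mixes the two components.

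In view of Corollary 2, one might expect that the penalty is unnecessary for nearly orthogonal tensors. This is false: surplus terms can split a component in order to fit small tails of missing ones.

**Proposition 11 (The penalty is needed).** *There are $4\times6\times4$ tensors satisfying Assumption A with $r=4$, $\Delta=0$, $K=4$, $\kappa=3$, $\tau=1/2$ and arbitrarily small $\eta$, for which $f_0$ has a spurious valley at $R=4$.*

*Proof.* Let $h$ range over $\{1,2\}$ and $m$ over $\{3,4\}$. Index the second mode by $3$, $4$ and the four pairs $hm$. For small $\varepsilon>0$, set

$$
T=\sum_he_h\otimes(e_{h3}+e_{h4})\otimes e_h+\sum_me_m\otimes(e_m+\varepsilon e_{1m}+\varepsilon e_{2m})\otimes(e_m+\varepsilon e_1+\varepsilon e_2).
$$

The weights are $\sqrt2$ and $1+2\varepsilon^2$, and (5) holds with $\eta=O(\varepsilon)$. Let $\Omega$ be the union of the four fibers $(\cdot,hm,h)$. The restriction of $T$ to $\Omega$ has the four-term decomposition $x^\circ$ given by

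$$
\sum_{h,m}(e_h+\varepsilon^2e_m)\otimes e_{hm}\otimes e_h .
$$

Near $x^\circ$, write term $hm$ as $p\otimes b\otimes c$, with $b_{hm}=c_h=1$. Let $\mathcal N$ be the neighborhood in which the entries of these vectors are within a small fixed $\rho$ of those of $e_h,e_{hm},e_h$.

Consider $x\in\mathcal N$ with $f_0(x)\le f_0(x^\circ)$, that is,

$$
\|X-T\|_\Omega^2+\|X\|_{\Omega^c}^2\le2\langle T,X\rangle_{\Omega^c}, \tag{14}
$$

where subscripts denote restriction. Over all four terms, let $\phi$ be the largest of the entries $p_3,p_4$. Let $\psi$ be the largest entry of $b$ outside $\{h3,h4\}$ or of $c$ outside $\{h\}$.

Since $p_h\ge1/2$, we have $\|X\|_{\Omega^c}^2\ge\psi^2/4$. Outside $\Omega$, the nonzero entries of $T$ have first index $3$ or $4$. At $(m,m,m)$ we have $T=1$ and $X=O(\phi\psi^2)$. At the others, $T=O(\varepsilon)$ and $X=O(\phi\psi)$. The right side of (14) is therefore $O(\phi\psi^2+\varepsilon\phi\psi)$. For small $\rho$, we obtain

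$$
\|X-T\|_\Omega^2+\psi^2/16=O(\varepsilon^2\phi^2).
$$

Also $\phi\le\varepsilon^2+\|X-T\|_\Omega$. Hence $\phi=O(\varepsilon^2)$, and both $\psi$ and $\|X-T\|_\Omega$ are $O(\varepsilon^3)$.

Fix $h$, and let $p,b$ and $p',b'$ belong to terms $h3$ and $h4$. The other two terms contribute $O(\psi^2)$ to the corresponding fibers, so

$$
p+b'_{h3}\,p'=e_h+\varepsilon^2e_3+O(\varepsilon^3),\qquad b_{h4}\,p+p'=e_h+\varepsilon^2e_4+O(\varepsilon^3).
$$

By nonnegativity, coordinate $3$ of the second equation gives $p'_3=O(\varepsilon^3)$ and $b_{h4}p_3=O(\varepsilon^3)$. The first equation then gives $p_3=\varepsilon^2+O(\varepsilon^3)$, so $b_{h4}=O(\varepsilon)$. By symmetry $b'_{h3}=O(\varepsilon)$, and consequently $p,p'=e_h+O(\varepsilon)$.

For small $\varepsilon$, the sublevel set $\{f_0\le f_0(x^\circ)\}$ therefore misses the boundary of $\mathcal N$. Its connected component through $x^\circ$ lies in $\mathcal N$, where $X_{333}\ne T_{333}$. Since the global minimum is zero, this component is a spurious valley. ∎

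All four terms in this valley are nonzero and pairwise nonproportional. Reusing zero or duplicate terms is thus insufficient for the unpenalized problem.

## VII. Conclusion and future work

For incoherent nonnegative tensors of order at least three, with comparable weights and small noise, a linear penalty on the scale of the weights removes all spurious valleys as soon as $R\ge r$. The local optima that remain contain a zero or duplicate term and can be left without raising the cost. In the noiseless case, this yields a GN type method that converges quadratically to the true decomposition from every starting point.

The analysis does not cover strongly coherent factors, such as the dense uniform factors in the experiments of [1], and the constant $\eta_0$ has not been optimized. It remains open whether the dependence on $\kappa$ can be removed, and whether two incoherent modes suffice.
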